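# Smooth Selections of Subconvex Relations

Claude

*Autonomous unpublished manuscript*

The graph of a map of class $C^1$ is subconvex. We ask whether, conversely, a subconvex relation contains such graphs. We give a positive answer for locally closed relations from a Banach space with separable dual into a finite dimensional space that are graphically subconvex and pseudo-Lipschitzian at each of their points. The values need not be convex and no modulus of subconvexity is assumed. For such relations, continuous selections can be approximated by selections of class $C^1$, and a tangency condition characterizes the values and derivatives that a local selection of class $C^1$ can take at a point. It follows that a closed subset of $\mathbb R^n$ which is subconvex at each of its points contains a submanifold of class $C^1$ tangent to any given linear subspace of any of its tangent cones. The selection theorem fails for Clarke regular graphs and for relations with values in $\ell_1$.

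*Keywords:* Approximate convexity, error bound, pseudo-Lipschitz property, smooth selection, subconvexity, subsmooth set.

*2020 Mathematics Subject Classification:* 49J52, 49J53, 54C65, 46T20.

## 1. Introduction

Subconvexity is a common generalization of convexity and of smoothness of class $C^1$. For sets, it is close to the subsmoothness of Aussel, Daniilidis and Thibault [1], [19] and to the super-regularity of Lewis, Luke and Malick [11]. In [17], Penot extends it to relations. He regards them as generalized maps and observes that circa-differentiable (or strictly differentiable) maps are subconvex. This suggests a converse question: *does a subconvex relation contain maps of class $C^1$, and if so, which ones?*

The usual tools do not answer it. The theorem of Michael [13] and its local version for pseudo-Lipschitzian relations by Dontchev [5] require convex values and give no differentiability. Steiner selections, whose directional derivatives are studied by Dentcheva [3], also require convex values and may have corners. The nearest point to a value of a graphically subconvex relation need not be unique. Partitions of unity cannot be used to paste selections when the values are not convex, and the dimension of the values may drop on a complicated closed set.

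We prove that the answer is nevertheless positive for a locally closed relation from a Banach space with separable dual into $\mathbb R^m$ which is graphically subconvex and pseudo-Lipschitzian at each of its points. Every map of class $C^1$ close enough to the relation can be moved into it, remaining of class $C^1$. The displacement is comparable to the distance, up to a prescribed tolerance, and the value and the derivative can be kept on any closed set along which the map is already tangent to the relation (Theorem 4.2). For relations that are subconvex in the stronger sense of [17, Def. 4.2], lower semicontinuity can replace the pseudo-Lipschitz property. We also determine the tangent spaces of the submanifolds of class $C^1$ contained in a subconvex subset of $\mathbb R^n$ (Theorem 5.1).

The closest earlier results known to us are one-dimensional, either in the target or in the source. The lemma of Ilmanen, extended to general moduli by Kryštof [10], inserts a smooth function between a semiconvex function and a semiconcave one. It can be read as a selection theorem for intervals, under a uniform modulus. Lewis, Nicolae and Tian [12] join nearby points of amenable or prox-regular sets by almost straight paths of class $C^1$. In another direction, Fefferman, Israel and Luli [6] reduce the existence of smooth selections of convex-valued relations on $\mathbb R^n$ to uniform estimates on finite sets.

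Our proof is an induction on $m$, in which each value is cut across a direction where it is long. Arguments based on the size and the shape of convex values are familiar from [6] and [7]. Here, pasting two selections is itself turned into a selection problem in dimension $m-1$. That is why convexity of the values is not needed. The facts about smooth approximation that we use are gathered in an appendix.

## 2. Subconvex relations

Throughout, $X$ is a Banach space with separable dual. The space $\mathbb R^m$ has the maximum norm $|\cdot|$ and $X\times\mathbb R^m$ has the sum norm. Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$. A relation $G:X\rightrightarrows\mathbb R^m$ is identified with its graph. Given $w=(x,y)$, $w'=(x',y')$ and $t\in[0,1]$, we write
$$w_t=(x_t,y_t):=(1-t)w+tw'.$$
We denote by $N(E,w)$ the Fréchet normal cone to $E$ at $w$.

**Definition 2.1.** ([17]) (a) A subset $E$ of a Banach space is *subconvex* at $\bar w\in E$ if for every $\varepsilon>0$ there is $r>0$ such that
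$$\langle w^*,w'-w\rangle\le\varepsilon\|w^*\|\,\|w'-w\|\qquad\forall w,w'\in E\cap B(\bar w,r),\ w^*\in N(E,w).\tag{1}$$

(b) A relation is *graphically subconvex* at $\bar w$ if its graph is subconvex at $\bar w$. It is *subconvex* at $\bar w$ if this property holds with $\|x'-x\|$ in place of $\|w'-w\|$ in (1).

The notions attached in [17] to a subdifferential larger than the Fréchet one, including their metric variants, are more demanding. Our results therefore apply to them too.

A relation $G$ is *lower semicontinuous* at $\bar w=(\bar x,\bar y)\in G$ if $d(\bar y,G(x))\to0$ as $x\to\bar x$. It is *pseudo-Lipschitzian* at $\bar w$ if, for some $L>0$,
$$d(y,G(x'))\le L\|x-x'\|\tag{2}$$
for all $(x,y)\in G$ near $\bar w$ and all $x'$ near $\bar x$. In that case,
$$d(y,G(x))\le(1+L)\,d_G(x,y)\quad\text{for all }(x,y)\text{ near }\bar w.\tag{3}$$
By [14, Thm. 4.7], a relation between Asplund spaces which is closed near $\bar w$ is pseudo-Lipschitzian at $\bar w$ whenever there is a constant $L$ such that $\|x^*\|\le L\|y^*\|$ for all $w\in G$ near $\bar w$ and all $(x^*,y^*)\in N(G,w)$. We call this the *coderivative criterion*.

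It is convenient to work with a primal property.

**Definition 2.2.** A relation $G:X\rightrightarrows\mathbb R^m$ is *supple* if it is a relatively closed subset of an open set $\mathcal O\subset X\times\mathbb R^m$, if it is pseudo-Lipschitzian at each of its points, and if for all $\bar w\in G$ and $\eta>0$ there is $r>0$ such that
$$d(y_t,G(x_t))\le\eta t\|w-w'\|\qquad\forall w,w'\in G\cap B(\bar w,r),\ t\in[0,1].\tag{4}$$

The intersection of a supple relation with an open set is supple. If $g$ is of class $C^1$, then for all $\bar x$ and $\eta>0$ one has
$$|g(x_t)-(1-t)g(x)-tg(x')|\le\eta t\|x-x'\|\quad\text{for }x,x'\text{ near }\bar x.\tag{5}$$
Hence the relation $G-g:x\mapsto G(x)-g(x)$ is supple when $G$ is.

We shall also use a uniform version of (2). Let $G$ be supple and let $K$ be compact with $\{\bar x\}\times K\subset\mathcal O$. Each point of $\{\bar x\}\times K$ has a neighborhood which either misses $G$ or is one on which (2) holds. By compactness, (2) holds with a single $L$ for all $(x,y)\in G$ near $\{\bar x\}\times K$ and all $x'$ near $\bar x$.

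The conclusion of the next lemma is the intrinsic approximate convexity of Ngai and Penot [16]. We include the standard approximate projection argument for completeness.

**Lemma 2.3.** *Let $E$ be a locally closed subset of an Asplund space which is subconvex at $\bar w$. For every $\eta>0$ one has $d_E(w_t)\le\eta t\|w-w'\|$ for all $w,w'\in E$ near $\bar w$ and all $t\in[0,1]$.*

**Proof.** Given $\varepsilon\in\,]0,1/16]$, take $r$ such that $E\cap B[\bar w,4r]$ is closed and (1) holds on this set. Let $w,w'\in E\cap B(\bar w,r)$ and $q:=w_t$, and suppose $d:=d_E(q)>0$.

Ekeland's principle gives $p_0\in E$ with $\|p_0-q\|<3d/2$ which locally minimizes $\|\cdot-q\|+\frac18\|\cdot-p_0\|$ on $E$. The fuzzy sum rule then gives points $p\in E$ and $p_1$ arbitrarily close to $p_0$, a normal $p^*\in N(E,p)$ and a subgradient $a^*$ of $\|\cdot-q\|$ at $p_1$, such that $\|p^*+a^*\|\le1/4$. Thus $\|p^*\|\le2$, and we may suppose that $\|p-q\|\le2d$ and
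$$\langle p^*,q-p\rangle\ge\tfrac34\|q-p\|-2\|p-p_1\|\ge d/2 .$$
By (1),
$$d/2\le(1-t)\langle p^*,w-p\rangle+t\langle p^*,w'-p\rangle\le2\varepsilon\,(2t\|w-w'\|+2d).$$
Hence $d\le16\varepsilon t\|w-w'\|$. □

**Proposition 2.4.** *A locally closed relation $G:X\rightrightarrows\mathbb R^m$ is supple in each of the following cases:*

(a) *$G$ is graphically subconvex and pseudo-Lipschitzian at each of its points;*

(b) *$G$ is subconvex and lower semicontinuous at each of its points.*

**Proof.** Case (a) follows from Lemma 2.3 and (3).

In case (b) it suffices to check the pseudo-Lipschitz property at a point $\bar w\in G$. Let $r$ correspond to $\varepsilon=1/4$ in Definition 2.1 (b). Take $s\in\,]0,r/4[$ such that $G(x')$ meets $B(\bar y,r/2)$ for all $x'\in B[\bar x,2s]$. Let $w\in G\cap B(\bar w,s)$ and $(x^*,y^*)\in N(G,w)$. Taking $x':=x+sh$ with $\|h\|=1$ and $y'\in G(x')\cap B(\bar y,r/2)$, we get
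$$s\langle x^*,h\rangle\le r\|y^*\|+\tfrac s4\max(\|x^*\|,\|y^*\|).$$
Thus $\|x^*\|\le(2r/s)\|y^*\|$, and the coderivative criterion applies. □

**Example 2.5.** Let $\Phi$ be a map of class $C^1$ from $X\times\mathbb R^m$ into a Banach space, let $K$ be closed and convex, and let $G:=\Phi^{-1}(K)$. Suppose that, for some $\kappa>0$,
$$d(y,G(x))\le\kappa\, d_K(\Phi(x,y))$$
on an open set $\mathcal O$. This is the Robinson stability of [8]. Then $G\cap\mathcal O$ is supple: (2) holds because $\Phi$ is locally Lipschitzian, and (4) follows from (5) applied to $\Phi$. Thus Corollary 4.3 below gives an implicit function of class $C^1$ under an error bound alone.

We say that a map $g$ is *tangent to $G$ at $z$* if $g(z)\in G(z)$ and $d(g(x),G(x))=o(\|x-z\|)$. For supple relations, tangency implies an estimate in which both points move.

**Lemma 2.6.** *Let $G$ be supple, let $g$ be of class $C^1$ and tangent to $G$ at $z$, and let $L>0$ be arbitrary. Then $G-g$ satisfies (2) near $(z,0)$ with the rate $L$.*

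**Proof.** We may suppose $z=0$ and $g=0$. Given $\eta\in\,]0,1/2[$, take $R>0$ such that (4) holds on $G\cap B(0,3R)$ and $G(x)$ meets $B(0,\eta R)$ whenever $\|x\|\le2R$.

Let $x\ne x'$ be in $B(0,\eta R)$ and let $y\in G(x)\cap B(0,\eta R)$. Set $t:=\|x'-x\|/R$ and $x'':=x+t^{-1}(x'-x)$. Pick $y''\in G(x'')\cap B(0,\eta R)$. Applying (4) to $(x,y)$ and $(x'',y'')$, we obtain
$$d(y,G(x'))\le t|y''-y|+\eta t(R+2\eta R)\le4\eta\|x'-x\|.\qquad\square$$

## 3. Preservation under intersections

For a map $G$, or a compact-valued relation $G$, let $\operatorname{lip}G(x)$ be the infimum of its Lipschitz rates on neighborhoods of $x$. For relations we use the Pompeiu–Hausdorff distance. The function $\operatorname{lip}G$ is upper semicontinuous.

**Definition 3.1.** Let $U\subset X$ be open and let $\varepsilon>0$. A relation $G:U\rightrightarrows\mathbb R^m$ is *$\varepsilon$-admissible* if it is supple, has nonempty compact values, is locally Lipschitzian and satisfies
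$$d(y_t,G(x))\le\varepsilon t|y-y'|\tag{6}$$
for all $x\in U$, $y,y'\in G(x)$ and $t\in[0,1]$.

We shall intersect relations with moving balls and moving hyperplanes. Both operations rest on an error bound of a classical type.

**Lemma 3.2.** *Let $S\subset\mathbb R^m$ be compact, let $k:\mathbb R^m\to\mathbb R$ be $1$-Lipschitzian, and let $\kappa\in\,]0,1]$, $a\in\,]0,\infty]$. Suppose that for each $y\in S$ with $0<k(y)\le a$ there is $y'\in S\setminus\{y\}$ such that, for small $t>0$,*
$$k(y_t)\le k(y)-\kappa t|y-y'|,\qquad d(y_t,S)\le\tfrac\kappa4t|y-y'|.$$
*Then $d(y,S\cap\{k\le0\})\le(2/\kappa)k^+(y)$ for all $y\in S$ with $k(y)\le a$.*

**Proof.** Let $p$ minimize $k^++\frac\kappa2|\cdot-y|$ on $S$. Then $k^+(p)+\frac\kappa2|p-y|\le k^+(y)$, so it suffices to show that $k(p)\le0$. Otherwise, the assumption at $p$ gives, for every small $s>0$, a point $q\in S$ with
$$k^+(q)\le k(p)-3\kappa s/4,\qquad |q-p|\le5s/4.$$
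This contradicts the minimality of $p$. □

In the next statement the radius is allowed to vanish.

**Proposition 3.3.** *Let $G$ be supple, with $\mathcal O$ as in Definition 2.2, and let $\varepsilon\in\,]0,1/12]$. Let $c:U\to\mathbb R^m$ and $\rho:U\to\mathbb R_+$ be of class $C^1$, and let $r:U\to\mathbb R$ be continuous. Suppose that for all $x\in U$*
$$d(c(x),G(x))\le\rho(x),\qquad3\rho(x)<r(x),\qquad\{x\}\times B[c(x),r(x)]\subset\mathcal O,$$
*and that (6) holds for $y,y'\in G(x)\cap B[c(x),r(x)]$. Then*
$$H(x):=G(x)\cap B[c(x),2\rho(x)]$$
*defines a $7\varepsilon$-admissible relation on $U$.*

*If $G$ is itself $\varepsilon$-admissible on $U$, only the first inequality has to be assumed, and*
$$\operatorname{lip}H\le7\operatorname{lip}G+6\|c'\|+12\|\rho'\|.$$

**Proof.** Set $k(x,y):=|y-c(x)|-2\rho(x)$. Fix $x$ and omit it from the notation. The set $S:=G(x)\cap B[c,r]$ is compact and contains a point $y'$ with $|y'-c|\le\rho$. In particular $H(x)$ is nonempty and compact.

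For $y\in S$ with $2\rho<|y-c|<r$ we have
$$k(y_t)\le k(y)-t(|y-c|-\rho)\le k(y)-\tfrac13t|y-y'|,$$
and $d(y_t,S)=d(y_t,G(x))$ for small $t$. Lemma 3.2, with $\kappa=1/3$ and any $a\in\,]0,r-2\rho[$, gives $d(y,H(x))\le6k^+(x,y)$ for $y\in G(x)\cap B(c,r)$. Consequently
$$d(y,H(x))\le7d(y,G(x))+6k^+(x,y)\tag{7}$$
for every $y\in\mathbb R^m$ such that $|y-c(x)|+d(y,G(x))<r(x)$.

We use (7) three times. First, for $y,y'\in H(x)$ we have $k(x,y_t)\le0$ and $d(y_t,G(x))\le4\varepsilon\rho\le\rho$. So (7) applies to $y_t$ and gives (6) for $H$, with $7\varepsilon$.

Next, let $w,w'\in H$ be close to a given point of $H$. Then (7) applies to $w_t$, and (5) shows that $k^+(w_t)\le\eta t\|x-x'\|$, with $\eta$ arbitrarily small. Thus $H$ inherits (4) from $G$.

Finally, let $x,x'$ be close to $\bar x\in U$ and let $y\in H(x)$. The uniform version of (2), with $K:=B[c(\bar x),2\rho(\bar x)]$, gives $d(y,G(x'))\le L\|x-x'\|$. Moreover,
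$$k^+(x',y)\le|c(x)-c(x')|+2|\rho(x)-\rho(x')|.$$
Applying (7) to $(x',y)$ shows that $H$ is locally Lipschitzian.

When $G$ is $\varepsilon$-admissible, take $\mathcal O:=U\times\mathbb R^m$, $r:=3\rho+1$ and any $L>\operatorname{lip}G(\bar x)$. □

For an admissible relation $G$, let $f_j(x)$ and $h_j(x)$ be the minimum and the maximum of the $j$-th coordinate on $G(x)$. We define the widths, the diameter and the center of $G(x)$ by
$$\ell_j:=h_j-f_j,\qquad\Delta:=\max_j\ell_j,\qquad b:=\tfrac12(f_j+h_j)_{1\le j\le m}.$$
Below, $C_X$ is the constant of Lemma 6.1, which depends only on $X$.

**Proposition 3.4.** *Let $G$ be $\varepsilon$-admissible on $U$ for some $\varepsilon$. Let $\lambda$ be a positive continuous function with $\operatorname{lip}G\le\lambda$, and let $\alpha>0$. There is $v:U\to\mathbb R^m$ of class $C^1$ such that*
$$|v-b|\le\alpha\Delta,\qquad\|v'\|\le C_X\lambda,\qquad\operatorname{lip}(G-v)=0\ \text{ on }\{\Delta=0\}.$$

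**Proof.** Let $\Delta(z)=0$. We first find an affine map tangent to $G$ at $z$. We may suppose $z=0$ and $G(0)=\{0\}$, so that $|y|\le L\|x\|$ for $y\in G(x)$ and small $x$. Given $\eta>0$, (4) provides $r>0$ such that
$$d(y_t,G(x_t))\le\eta t(\|x\|+\|x'\|)\quad\text{for }w,w'\in G\text{ with }\|x\|,\|x'\|\le r.\tag{8}$$
With $x'=-x$ and $t=1/2$, this gives $|y+y'|\le2\eta\|x\|$. Hence $\Delta(x)\le4\eta\|x\|$ for $\|x\|\le r$.

Let $\xi$ be an arbitrary selection of $G$. Applying (8) to $(0,0)$ and $(x,\xi(x))$, we get
$$|t^{-1}\xi(tx)-\xi(x)|\le5\eta\|x\|\qquad(0<t\le1,\ \|x\|\le r).$$
Since $\eta$ is arbitrary, the Cauchy criterion shows that $Ax:=\lim_{t\downarrow0}t^{-1}\xi(tx)$ exists for every $x$. The same estimate gives $\xi(x)-Ax=o(\|x\|)$. The map $A$ is positively homogeneous and $|Ax|\le L\|x\|$. Applying (8) with $t=1/2$ above the points $sx$ and $sx'$, and letting $s\downarrow0$, we see that $A$ preserves midpoints. Thus $A$ is linear, continuous and tangent to $G$ at $0$.

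Since $G(x)$ shrinks to $\{0\}$ as $x\to0$, Lemma 2.6 gives $\operatorname{lip}(G-A)(0)=0$. In particular $b$ is circa-differentiable at $0$, with derivative $A$.

We can therefore apply Lemma 6.1 to each coordinate of $b$, with $\tau:=\alpha\Delta$. The resulting map $v$ satisfies the first two requirements. At a point $z$ as above, $v'(z)=A$, so $\operatorname{lip}(v-A)(z)=0$. This gives the third one. □

**Proposition 3.5.** *Let $G$ be $\varepsilon$-admissible on $U$, with $\operatorname{lip}G\le\lambda$ for a positive continuous $\lambda$. Suppose that $\ell_j\ge\gamma\Delta$ on $U$ for some $j$ and some $\gamma\in\,]0,1]$, and that $\varepsilon\le\gamma/16$. Then there is $s:U\to\mathbb R$ of class $C^1$, with $\|s'\|\le C_X\lambda$, such that the slices*
$$G_s(x):=\{y\in G(x):y_j=s(x)\}$$
*define, after deletion of the $j$-th coordinate, a $(9\varepsilon/\gamma)$-admissible relation into $\mathbb R^{m-1}$. Its local Lipschitz rate is at most $9(1+C_X)\lambda/\gamma$.*

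**Proof.** Take $s:=v_j$, where $v$ is given by Proposition 3.4 with $\alpha:=\gamma/4$. Then
$$f_j+\gamma\Delta/4\le s\le h_j-\gamma\Delta/4 .$$
Set $k(x,y):=|y_j-s(x)|$. Given $y\in G(x)$ with $k(x,y)>0$, take $y'\in G(x)$ whose $j$-th coordinate is extreme on the other side of $s(x)$. For small $t$,
$$k(x,y_t)=k(x,y)-t|y_j-y'_j|\le k(x,y)-\tfrac\gamma4t|y-y'|.$$
Lemma 3.2, with $\kappa:=\gamma/4$ and $a:=\infty$, shows that $G_s(x)$ is nonempty and that
$$d(y,G_s(x))\le(9/\gamma)\big(d(y,G(x))+k(x,y)\big)\qquad\forall y\in\mathbb R^m .$$
Using this inequality in the three ways in which (7) was used, we obtain (6), (4) and the Lipschitz estimate for $G_s$.

Deleting the $j$-th coordinate is nonexpansive and is isometric on each value. Its inverse on the graph is locally Lipschitzian, because $s$ is. Hence these properties are preserved. □

## 4. Smooth selections

We first treat admissible relations. The estimate of the derivative is what makes the induction work.

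**Theorem 4.1.** *Let $\varepsilon_m:=10^{-4m}$. There is a constant $C_m$, depending only on $m$ and $X$, with the following property. If $G:U\rightrightarrows\mathbb R^m$ is $\varepsilon_m$-admissible and $\lambda$ is a positive continuous function with $\operatorname{lip}G\le\lambda$, then $G$ has a selection $u$ of class $C^1$ on $U$ such that $\|u'\|\le C_m\lambda$.*

**Proof.** The case $m=0$ is trivial. Let $m\ge1$, and assume the result in dimension $m-1$ for all open subsets of $X$. Write $\varepsilon:=\varepsilon_m$. The letter $C$ denotes constants depending only on $m$ and $X$.

*Step 1: the case in which $\Delta>0$ on $U$.* Proposition 3.4 with $\alpha=1/2$, and Lemma 6.1, give $v$ and $D$ of class $C^1$ such that
$$G(x)\subset B[v(x),\Delta(x)],\qquad\Delta\le D\le2\Delta,\qquad\|v'\|,\|D'\|\le C\lambda .$$
For $0\le j\le m$ set
$$q_j:=\max_{i\le j}\ell_i/\Delta\quad(q_0:=0),\qquad\theta_j:=\frac12+\frac j{4m},\qquad V_j:=\{q_j>\theta_j\}.$$
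The sets $V_j$ are open, $V_0$ is empty and $V_m=U$. We construct successively selections $u_j$ of class $C^1$ on $V_j$ with $\|u_j'\|\le C\lambda$. Suppose $u_{j-1}$ is known.

Since $\operatorname{lip}q_{j-1}\le4\lambda/\Delta$, Lemma 6.1 gives $q$ of class $C^1$ with
$$q_{j-1}\le q\le q_{j-1}+1/(12m),\qquad\|q'\|\le C\lambda/\Delta.$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $]-\infty,\theta_{j-1}+1/(6m)]$ and to $1$ on $[\theta_j,\infty[$. Then $\varphi:=\chi\circ q$ vanishes on a neighborhood of $U\setminus V_{j-1}$, equals $1$ on $\{q_{j-1}>\theta_j\}$, and satisfies $\|\varphi'\|\le C\lambda/\Delta$. Set
$$c:=v+\varphi\,(u_{j-1}-v),\qquad\rho:=(1-\varphi)D,$$
with $c:=v$ outside $V_{j-1}$. These maps are of class $C^1$. Since $|u_{j-1}-v|\le\Delta$, we have
$$\|c'\|,\|\rho'\|\le C\lambda,\qquad d(c(x),G(x))\le(1-\varphi(x))\Delta(x)\le\rho(x).$$
By Proposition 3.3, the relation $H:=G\cap B[c,2\rho]$ is $7\varepsilon$-admissible and $\operatorname{lip}H\le C\lambda$.

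We claim that, on the open set $O:=\{\ell_j>\theta_j\Delta\}$, the $j$-th width of $H$ is at least $1/64$ of its diameter. Let $x\in O$. Take $y,y'\in G(x)$ with $|y-c|\le\rho$ and $|y_j'-y_j|\ge\Delta/4$, and let $t:=\rho/(2\Delta)\le1$. By (6), there is $p\in G(x)$ with $|p-y_t|\le\varepsilon\rho/2$. Then $|p-y|\le\rho$, so that $y$ and $p$ both belong to $H(x)$, and
$$|p_j-y_j|\ge\rho/8-\varepsilon\rho/2\ge\rho/16 .$$
The diameter of $H(x)$ is at most $4\rho$, so the claim follows.

Since $7\varepsilon\le1/1024$, Proposition 3.5 applies to $H$ on $O$, with $\gamma:=1/64$. It gives a relation into $\mathbb R^{m-1}$ which is $\varepsilon_{m-1}$-admissible, because $9\cdot64\cdot7\varepsilon\le\varepsilon_{m-1}$. Its local Lipschitz rate is at most $C\lambda$. Applying the induction hypothesis and restoring the coordinate $s$, we obtain a selection $\hat u$ of $H$ on $O$, of class $C^1$, with $\|\hat u'\|\le C\lambda$.

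The set $V_j$ is the union of the open sets $O$ and $\{q_{j-1}>\theta_j\}$. On their intersection $\varphi=1$, hence $\rho=0$ and $\hat u=c=u_{j-1}$. We can thus define $u_j$ as $\hat u$ on the first set and as $u_{j-1}$ on the second one. The map $u_m$ is the required selection.

*Step 2: the general case.* Let $Z:=\{\Delta=0\}$, and let $v$ be given by Proposition 3.4 with $\alpha=1$. The relation $F:=G-v$ is $\varepsilon$-admissible and $\operatorname{lip}F\le(1+C_X)\lambda$. For $z\in Z$ one has $F(z)=\{0\}$ and $\operatorname{lip}F(z)=0$.

By Lemma 6.2 there is a positive continuous function $\mu\ge\operatorname{lip}F$ on $U\setminus Z$ which tends to $0$ at the points of $Z$. Taking a minimum, we may suppose $\mu\le(1+C_X)\lambda$. Step 1 gives a selection $\tilde u$ of $F$ on $U\setminus Z$, of class $C^1$, with $\|\tilde u'\|\le C\mu$.

Extend $\tilde u$ by $0$ on $Z$. For $z\in Z$, the relation $\operatorname{lip}F(z)=0$ gives $\tilde u(x)=o(\|x-z\|)$, so $\tilde u'(z)=0$. The bound by $C\mu$ shows that $\tilde u'$ is continuous at $z$. Thus $u:=v+\tilde u$ has the required properties. □

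The following theorem is our main result. It serves as a smooth substitute for the projection onto the values.

**Theorem 4.2.** *Let $X$ be a Banach space with separable dual and let $G:X\rightrightarrows\mathbb R^m$ be supple. (This holds if $G$ is locally closed, and is graphically subconvex and pseudo-Lipschitzian at each of its points.) Then $G$ has an open neighborhood $\mathcal N$ in $X\times\mathbb R^m$ with the following property.*

*Let $U\subset X$ be open and let $g:U\to\mathbb R^m$ be of class $C^1$, with graph contained in $\mathcal N$. Let $\tau:U\to\mathbb R_+$ be continuous, and suppose $g$ is tangent to $G$ at each point of $Z:=\{\tau=0\}$. Then $G$ has a selection $u$ of class $C^1$ on $U$ such that*
$$|u(x)-g(x)|\le2d(g(x),G(x))+\tau(x)\quad\forall x\in U,$$
*and such that $u=g$ and $u'=g'$ on $Z$.*

The set $Z$ may be empty, and then no tangency is required.

**Proof.** Let $\varepsilon:=\varepsilon_m/12$. For $(\bar x,\bar y)\in G$, choose $s>0$ such that $B(\bar x,s)\times B(\bar y,s)\subset\mathcal O$ and such that (6) holds for $x\in B(\bar x,s)$ and $y,y'\in G(x)\cap B(\bar y,s)$. This is possible by (4). Then choose $s'\in\,]0,s]$ such that $d(\bar y,G(x))<s/20$ on $B(\bar x,s')$. Let $\mathcal N$ be the union of the sets $B(\bar x,s')\times B(\bar y,s/20)$.

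Given $g$, set $\delta(x):=d(g(x),G(x))$. For fixed $x$, consider the numbers $r>8\delta(x)$ such that $\{x\}\times B[g(x),r]\subset\mathcal O$ and (6) holds for $y,y'\in G(x)\cap B[g(x),r]$. They form an interval. Near each point of $U$, these intervals contain a common number of the form $9s/10$. A partition of unity therefore gives a continuous choice $r(x)$.

The nearest points to $g(x)$ in $G(x)$ exist and lie in $B(g(x),r(x)/8)$. The uniform version of (2) then shows that $\delta$ is locally Lipschitzian. By Lemma 2.6, $\operatorname{lip}\delta=0$ on $Z$.

Set $\tau_1:=\min(\tau,r/8,d_Z^2)$, with $d_\emptyset:=\infty$. The locally bounded function $\operatorname{lip}\delta$ has a positive continuous majorant. So Lemma 6.1 gives $\rho$ of class $C^1$ with
$$\delta\le\rho\le\delta+\tau_1/2<r/3 .$$
By Proposition 3.3, the relation $G\cap B[g,2\rho]$ is $\varepsilon_m$-admissible. By Theorem 4.1 it has a selection $u$ of class $C^1$, and $|u-g|\le2\delta+\tau_1$. At each $z\in Z$ the right-hand side vanishes and is $o(\|x-z\|)$. This gives the last assertion. □

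**Corollary 4.3.** *Let $G$ be supple and let $(\bar x,\bar y)\in G$.*

(a) *For every $\eta>0$, $G$ has a selection of class $C^1$ near $\bar x$ with values in $B(\bar y,\eta)$.*

(b) *Given a continuous linear map $A:X\to\mathbb R^m$, there is a selection $u$ of class $C^1$ near $\bar x$ with $u(\bar x)=\bar y$ and $u'(\bar x)=A$ if and only if*
$$d(\bar y+Ah,G(\bar x+h))=o(\|h\|).$$

**Proof.** For (a), take $g:=\bar y$ and $\tau:=\eta/2$ on a small ball. In (b) necessity is clear. For sufficiency, take $g(x):=\bar y+A(x-\bar x)$ and $\tau(x):=\|x-\bar x\|$ on a small ball. □

The next consequence is global. It is an approximation and interpolation theorem of Whitney type with a nonsmooth constraint.

**Corollary 4.4.** *Let $u_0$ be a continuous selection of a supple relation $G$ on an open set $U$, and let $e:U\to\,]0,\infty[$ be continuous. Then $G$ has a selection $u$ of class $C^1$ on $U$ with $|u-u_0|\le e$.*

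*Suppose moreover that $Z$ is closed in $U$, and that $g_0:U\to\mathbb R^m$ is of class $C^1$, agrees with $u_0$ on $Z$ and is tangent to $G$ at each point of $Z$. Then one can require $u=g_0$ and $u'=g_0'$ on $Z$.*

**Proof.** The first assertion is the case $Z=\emptyset$ of the second one. Decreasing $e$, we may suppose $\{x\}\times B[u_0(x),e(x)]\subset\mathcal N$ for all $x\in U$.

Each point of $Z$ is the center of a ball on which $|g_0-u_0|<e/4$. Each other point of $U$ is the center of a ball missing $Z$ on which a constant map is within $e/4$ of $u_0$. A partition of unity of class $C^1$ gives a map $g$ of class $C^1$ with $|g-u_0|\le e/4$ and $g=g_0$ near $Z$. Apply Theorem 4.2 with $\tau:=\min(e/4,d_Z)$. □

For the subconvex relations of [17] we obtain a smooth counterpart of Michael's theorem.

**Corollary 4.5.** *Let $U\subset X$ be open. Let $G:U\rightrightarrows\mathbb R^m$ be closed in $U\times\mathbb R^m$ and have nonempty convex values. Suppose that $G$ is subconvex and lower semicontinuous at each of its points. Then, for every $\bar x\in U$ and every $\bar y$ in the relative interior of $G(\bar x)$, there is a selection $u$ of class $C^1$ on $U$ with $u(\bar x)=\bar y$.*

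**Proof.** By [13], a continuous selection passes through each point of $G$. By Proposition 2.4 (b) and Corollary 4.4, the values at $\bar x$ of the selections of class $C^1$ are dense in $G(\bar x)$. They form a convex set, which therefore contains the relative interior of $G(\bar x)$. □

Relative boundary points may be missed, as $G(x):=[\,|x|,\infty[$ shows at $(0,0)$. We now examine the other assumptions.

**Example 4.6.** (a) Clarke regularity cannot replace subconvexity. Let
$$G:=\{(x,y)\in\mathbb C^2:y^2=x^3\}.$$
This relation is locally Lipschitzian. Off the origin it is a smooth surface whose tangent planes converge to $\mathbb C\times\{0\}$, the tangent cone at the origin. So it is Clarke regular everywhere. It has no continuous selection $u$ near $0$, since $u(x)/x$ would be a continuous square root of $x$ on a circle.

(b) Subconvexity at the reference point alone is not enough. The Lipschitzian function of [17, Example 2.3] has a graph which is subconvex at the origin, and its corners accumulate there.

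(c) For graphically subconvex relations, lower semicontinuity cannot replace the pseudo-Lipschitz property. It suffices to consider $x\mapsto x^{1/3}$.

(d) Among separable Banach spaces, Corollary 4.4 holds only for those with separable dual. Indeed, for $G:=X\times\mathbb R$ it yields a bump function of class $C^1$, and a separable space with such a function has a separable dual [4, Chap. II].

The dimension of the target also matters. The obstruction used below is known. It goes back to a theorem of Kislyakov, of which [15] gives a discrete form.

**Example 4.7.** *There is a closed, subconvex, Lipschitzian relation from $\mathbb R^2$ into $\ell_1$, with nonempty affine values, which has no Lipschitzian selection near $0$.*

Let $\mathcal F$ be the Lipschitz-free space over the Euclidean plane and let $\iota:\mathbb R^2\to\mathcal F$ be the canonical isometric embedding. Let $Q:\ell_1\to\mathcal F$ be a linear map sending the open unit ball onto the open unit ball.

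For a finite set $S\subset\mathbb R^2$, let $\kappa(S)$ be the least distortion with which the probability measures on $S$, with the transportation distance, embed into $L_1$. If $v:S\to\ell_1$ is $L$-Lipschitzian and $Qv=\iota$ on $S$, then $\pi\mapsto\int v\,d\pi$ is an embedding with distortion at most $L$. Hence $L\ge\kappa(S)$. By [15, Thm. 1.1], $\kappa$ is unbounded on square grids.

Let $a_n:=(2^{-n},0)$ and $r_n:=2^{-n-2}$ for $n\ge1$. Take a grid $S_n\subset B(a_n,r_n/2)$ with $\kappa(S_n)\ge n^2$, and let $s_n$ be its mesh. Let $\iota_n$ be a smooth $1$-Lipschitzian mollification of $\iota$ with $\|\iota_n-\iota\|<s_n/2$. Let $\chi_n$ be a smooth cutoff supported in $B(a_n,r_n)$, equal to $1$ on $B(a_n,r_n/2)$, with $\|\chi_n'\|\le3/r_n$. The map
$$g:=\sum_n n^{-1}\chi_n\,(\iota_n-\iota_n(a_n))$$
satisfies $\|g'\|\le4/n$ on $B(a_n,r_n)$. It is Lipschitzian and of class $C^1$.

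Set $G(x):=Q^{-1}(g(x))$. The normals to $G$ at $(x,y)$ are the pairs $(-z^*\circ g'(x),z^*\circ Q)$ with $z^*\in\mathcal F^*$, and $\|z^*\circ Q\|=\|z^*\|$. For $w'\in G$, the value of such a normal at $w'-w$ is
$$\langle z^*,g(x')-g(x)-g'(x)(x'-x)\rangle .$$
Thus $G$ is subconvex at each of its points.

Suppose $u$ is an $L$-Lipschitzian selection near $0$. For large $n$, a translate of $nu$ lifts $\iota_n$ on $S_n$. Correcting its values by vectors of norm less than $s_n/2$, we get an $(nL+1)$-Lipschitzian lifting of $\iota$ on $S_n$. Hence $n^2\le nL+1$ for all large $n$, which is impossible. □

## 5. Subconvex sets

A set becomes a relation once the space is split into a product. No Lipschitz assumption is needed in the next statement, because tangency provides it. We denote by $T(E,\bar w)$ the contingent cone.

**Theorem 5.1.** *Let $W$ be a Banach space with separable dual. Let $E\subset W$ be closed and subconvex at each of its points near $\bar w\in E$. For a closed subspace $L$ of finite codimension, the following assertions are equivalent:*

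(a) *$E$ contains a submanifold of class $C^1$ passing through $\bar w$ with tangent space $L$ there;*

(b) *$d_E(\bar w+h)=o(\|h\|)$ for $h\in L$.*

*If $W$ is finite dimensional, they are also equivalent to*

(c) *$L\subset T(E,\bar w)$.*

In finite dimensions $T(E,\bar w)$ is convex, since $E$ is Clarke regular at $\bar w$ by [17, Thm. 2.10]. The largest dimension of a submanifold of class $C^1$ through $\bar w$ contained in $E$ is therefore the dimension of $T(E,\bar w)\cap-T(E,\bar w)$. For sets of positive reach, it is known that the points whose tangent cone is a subspace of dimension $\dim E$ form a manifold of class $C^{1,1}$ [18, Thm. 7.5]. Theorem 5.1 applies also at singular points.

**Proof.** Clearly (a) implies (b), and (b) implies (c).

Assume (b). Passing to an equivalent norm, we may suppose $W=L\times\mathbb R^m$ and $\bar w=0$. Take $R>0$ such that (1) holds on $E\cap B(0,2R)$ with $\varepsilon=1/20$, and such that $d_E(x,0)<R/20$ for all $x\in L$ with $\|x\|=R$.

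Let $w\in E\cap B(0,R/20)$ and $w^*=(x^*,y^*)\in N(E,w)$. For $\|x\|=R$, pick $w'\in E$ within $R/20$ of $(x,0)$. Then
$$\langle x^*,x\rangle=\langle w^*,w'-w\rangle+\langle w^*,(x,0)-w'+w\rangle\le\tfrac R5\|w^*\| .$$
Since $\|w^*\|=\max(\|x^*\|,\|y^*\|)$, we get $\|x^*\|\le\|y^*\|$. By the coderivative criterion, the relation $E:L\rightrightarrows\mathbb R^m$ is pseudo-Lipschitzian at each of its points near $0$.

By Proposition 2.4 (a), the intersection of $E$ with a small open ball is supple. By (b) and (3), the null map is tangent to it at $0$. Corollary 4.3 gives a selection $u$ of class $C^1$ with $u(0)=0$ and $u'(0)=0$. Its graph is the required submanifold.

Finally, let $W$ be finite dimensional and assume (c). For $h\in L$, take $t_n\downarrow0$ and $h_n\to h$ with $\bar w+t_nh_n\in E$. Given $\eta>0$, Lemma 2.3 gives, for large $n$ and all $s\in\,]0,t_n]$,
$$d_E(\bar w+sh)\le s\,(\eta\|h_n\|+\|h_n-h\|).$$
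So $d_E(\bar w+sh)=o(s)$. Since $d_E$ is Lipschitzian, this estimate is uniform on the compact unit sphere of $L$. That is (b). □

**Corollary 5.2.** *Let $E\subset\mathbb R^m$ be closed and subconvex at each of its points. Let $U\subset X$ be open, and let $u_0:U\to E$ and $e:U\to\,]0,\infty[$ be continuous. Then there is $u:U\to E$ of class $C^1$ with $|u-u_0|\le e$.*

*Suppose moreover that $g_0:U\to\mathbb R^m$ is of class $C^1$, agrees with $u_0$ on a set $Z$ closed in $U$, and satisfies $g_0'(z)(X)\subset T(E,u_0(z))$ for all $z\in Z$. Then one can require $u=g_0$ and $u'=g_0'$ on $Z$.*

**Proof.** The relation $X\times E$ is supple by Lemma 2.3. The implication (c)$\Rightarrow$(b) of Theorem 5.1, with $L:=g_0'(z)(X)$, shows that $g_0$ is tangent to it at each $z\in Z$. Apply Corollary 4.4. □

## 6. Appendix: smooth approximation

We use the following theorem of Hájek and Johanis [9]; see also [2].

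*If $X^*$ is separable, there is $C_0\ge1$ such that every $L$-Lipschitzian function on $X$ is a uniform limit of $C_0L$-Lipschitzian functions of class $C^1$.*

It provides partitions of unity in the usual way. Let $O\subset X$ be open, and for each $a\in O$ let $B_a=B(a,r_a)\subset O$. Countably many balls $B(a_i,r_{a_i}/3)$, $i\ge1$, cover $O$. Take Lipschitzian functions $\psi_i:X\to[0,1]$ of class $C^1$, equal to $1$ on these balls and supported in $B_{a_i}$. The functions
$$\varphi_i:=\psi_i\prod_{j<i}(1-\psi_j)$$
are Lipschitzian, of class $C^1$, and form a locally finite partition of unity on $O$.

Suppose now that $Z$ is closed in an open set $U$, that $O=U\setminus Z$, and that $r_a\le\zeta(a)/2$, where $\zeta:=\min(1,d_Z)$. Then
$$\|a-z\|\le2\|x-z\|\qquad\forall x\in B_a,\ z\in Z.\tag{9}$$

The proof of the next lemma adapts the method used for smooth extensions in [2].

**Lemma 6.1.** *Let $U\subset X$ be open and let $k:U\to\mathbb R$ be locally Lipschitzian. Let $\lambda>0$ and $\tau\ge0$ be continuous on $U$, with $\operatorname{lip}k\le\lambda$. Suppose $k$ is circa-differentiable at each point of $Z:=\{\tau=0\}$. Then there is $v:U\to\mathbb R$ of class $C^1$ such that*
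$$k\le v\le k+\tau,\qquad v'=k'\text{ on }Z,\qquad\|v'\|\le C_X\lambda,$$
*where $C_X:=4C_0+9$.*

**Proof.** On $O:=U\setminus Z$, set
$$\sigma:=\min(\tau,\lambda,\zeta^2),\qquad\nu(a):=\inf_{p\in X^*}\operatorname{lip}(k-p)(a).$$
For $a\in O$, choose $p_a\in X^*$ and a ball $B_a$ as above on which $k-p_a$ is $(\nu(a)+\sigma(a))$-Lipschitzian, $\sigma\ge\sigma(a)/2$ and $\lambda\ge\lambda(a)/2$. Let $(\varphi_i)$ be the associated partition of unity, and let $M_i$ be a Lipschitz rate of $\varphi_i$.

Extend $k-p_{a_i}$ from $B_{a_i}$ to $X$ with the same rate, approximate the extension, and add $p_{a_i}$ and a small constant. We obtain $v_i$ of class $C^1$ such that, on $B_{a_i}$,
$$0\le v_i-k\le\frac{2^{-i-1}\sigma(a_i)}{1+M_i},\qquad\|v_i'-p_{a_i}\|\le C_0(\nu(a_i)+\sigma(a_i)).$$
Set $v:=\sum_i\varphi_iv_i$ on $O$ and $v:=k$ on $Z$. On $O$ we have $0\le v-k\le\sigma$ and
$$v'=\sum_i\varphi_iv_i'+\sum_i(v_i-k)\varphi_i' .$$
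The last sum has norm at most $\sigma$. For every $p\in X^*$ one has
$$\|p_a-p\|\le\operatorname{lip}(k-p_a)(a)+\operatorname{lip}(k-p)(a)\le2\operatorname{lip}(k-p)(a)+\sigma(a).$$
Therefore, for $x\in O$,
$$\|v'(x)-p\|\le\sigma(x)+(C_0+2)\max_{\varphi_i(x)>0}\big(\operatorname{lip}(k-p)(a_i)+\sigma(a_i)\big).\tag{10}$$
Taking $p=0$ gives $\|v'\|\le C_X\lambda$ on $O$.

Let $z\in Z$. Since $|v(x)-k(x)|\le\|x-z\|^2$, we have $v'(z)=k'(z)$, and the bound holds at $z$ too. Circa-differentiability gives $\operatorname{lip}(k-k'(z))(a)\to0$ as $a\to z$. Hence (9) and (10), with $p:=k'(z)$, show that $v'(x)\to k'(z)$ as $x\to z$ in $O$. For $x\in Z$ the same conclusion follows from $\|k'(x)-k'(z)\|\le\operatorname{lip}(k-k'(z))(x)$. □

**Lemma 6.2.** *Let $f:U\to\mathbb R_+$ be upper semicontinuous and null on a set $Z$ closed in $U$. There is a positive continuous function $\mu\ge f$ on $U\setminus Z$ which tends to $0$ at each point of $Z$.*

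**Proof.** Choose the balls $B_a$ so that, in addition, $f<f(a)+\zeta(a)$ on $B_a$. Set $\mu:=\sum_i(f(a_i)+\zeta(a_i))\varphi_i$ and use (9). □

## 7. Conclusion

For supple relations from a space with separable dual into $\mathbb R^m$, first order tangency is the only obstruction to a local selection of class $C^1$ with a given value and derivative. Globally, there is a selection of class $C^1$ as soon as there is a continuous one. The pointwise notions of [17] are sufficient for these conclusions, although in infinite dimensions they provide no uniform modulus.

We have not settled the following questions.

(1) Example 4.6 (d) concerns global approximation only. Does the local statement of Corollary 4.3 (a) hold for supple relations on an arbitrary Banach space?

(2) Our constants $\varepsilon_m$ and $C_m$ deteriorate quickly with $m$. What is the growth of the best constant $C_m$ in Theorem 4.1, and can $\varepsilon_m$ be taken independent of $m$?
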